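# Plateaus and final size of epidemics regulated by case counts: a positive-real criterion for general infectivity profiles and contact networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distancing that responds to infection numbers can hold an epidemic on a plateau. Al-Radhawi, Sadeghi and Sontag proved this for the homogeneous SIR model with a first-order regulator. This paper studies the deterministic age-of-infection model on any finite irreducible network, where each group reduces its exposure according to a weighted average of its own past cases. Infectivity profiles and memory kernels are exponentially bounded.

With susceptibles frozen and a Monod-type response, a memory kernel makes the plateau globally asymptotically stable for every disease and network if and only if its cosine transform is nonnegative. Log-convex memory does so for every smooth response that decreases strictly to zero, whereas a nonnegative cosine transform alone does not. In the stable cases, the large-population slow–fast approximation holds for all time after the initial transient, and the limit has no second wave. Finally, for any memory kernel that is positive near zero or near infinity, the number of infections after herd immunity stays bounded as the population grows with the feedback fixed. We compute this number up to $o(1)$. For one group it is the mean generation interval divided by the feedback gain.

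## 1. Introduction

An unregulated Kermack–McKendrick epidemic [2] passes the herd immunity threshold with many people still infectious, and can overshoot it by almost 30% of the population [3]. Prolonged outbreaks behave differently. People and authorities react to infection numbers, and the result is sometimes a plateau and sometimes a sequence of waves [4,5].

Al-Radhawi, Sadeghi and Sontag [1] gave a control-theoretic explanation of the plateau. The Monod version of their model is

$$
\dot S=-c\beta SI,\qquad \dot I=c\beta SI-\gamma I,\qquad \dot\beta=-\alpha\Big(\beta-\frac{K}{1+uI}\Big). \tag{1}
$$

In a large population $S$ is slow, and they show that the planar $(I,\beta)$ system has a globally stable quasi-steady-state (QSS). Their analysis concerns one well-mixed group, an exponential generation interval, and a bounded interval of slow time. A regulator of an emerging disease, however, knows neither the generation interval nor the contact network. This raises two questions. Which feedback laws produce a plateau whatever these unknowns are? And how does the regulated epidemic end?

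Related work falls into two classes. The first couples compartmental equations to an *information index*, an average of past prevalence or incidence [6,7]. Sufficient conditions for global stability are known for particular SIR and SIS models [8]. The second class uses delay and renewal equations. Zhang et al. [9] and Andò et al. [10] study the one-group SIR case of the fast system considered below, with discrete or gamma-distributed memory. They obtain local stability conditions and study the oscillations that follow their failure. Buonomo et al. [11] allow general infectivity in an endemic model and give sufficient conditions for local stability.

This paper answers both questions for feedback on averaged case counts, under Assumptions A1–A3 of §2.

- For Monod-type responses, the plateau is globally stable for all diseases and networks **if and only if** the memory kernel is positive real (Theorems 1 and 2). The usual seven-day average fails this test, and a linearly weighted seven-day average passes it.
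- Log-convex memory gives global stability for every response (Theorem 1). Positive-real memory does not (Proposition 3).
- Whether or not the plateau is stable, the overshoot is a **bounded number of individuals** when the feedback is held fixed and the population grows. It has an explicit asymptotic value (Theorem 3). For (1), $S(\infty)=\gamma/(cK)-1/u+o(1)$ (Corollary 1).
- In the stable cases, the QSS approximation holds through the end of the epidemic (Theorem 4).

Several ingredients are classical. The storage function is the Volterra-type functional of [13], with network weights as in [14]. Positive-real feedback kernels appear in Welton's criterion for nuclear reactors [15] and in the theory of Volterra equations [16]. The log-convex case combines Kaluza's theorem [17] with the convexity argument of Zames and Falb [18]. For the memoryless SIR model of [4], the overshoot can be read off from an elementary first integral. Small overshoot under game-theoretic distancing is studied in [12].

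Section 2 introduces the model and §3 gives a priori estimates. Stability is treated in §4, its sharpness in §5, and the full epidemic in §6. Section 7 contains examples and a discussion.

## 2. Regulating the Renewal Model via Case Counts

### 2.1 The regulated model

A population of size $N=1/\varepsilon$ is divided into $n$ groups. Let $Ns_i(t)$ be the number of susceptibles in group $i$, and let $y_i(t)$ be its number of new infections per unit time. Write

$$(f*y)(t)=\int_0^\infty f(a)\,y(t-a)\,da .$$

The model is

$$
y_i=s_i\,\beta_i\,(A*y)_i,\qquad \beta_i=h_i\big(u_i\,k_i*y_i\big),\qquad \dot s_i=-\varepsilon y_i . \tag{2}
$$

Here $A_{ij}(a)$ is the infectivity toward group $i$ of a member of group $j$ infected $a$ time units ago. The regulator of group $i$ consists of a *memory kernel* $k_i$, a *gain* $u_i>0$ and a *response* $h_i$. We assume throughout:

**(A1)** $A_{ij}$ and $k_i$ are measurable, nonnegative and bounded by $Ce^{-\mu a}$ for some $\mu>0$. Moreover $\int k_i=1$, and $B:=\int_0^\infty A(a)\,da$ is nonzero and irreducible.

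**(A2)** Each $k_i$ is a.e. positive on some interval $(0,d)$ or $(d,\infty)$.

**(A3)** Each $h_i$ is $C^1$ and positive on $[0,\infty)$, with $h_i'<0$ and $h_i(\infty)=0$. We normalize $h_i(0)=1$ and $h_i'(0)=-1$.

This covers multigroup SIR and SEIR models, staged progression, and fixed latent or infectious periods.

Vector inequalities are componentwise, $|\cdot|$ is the $\ell^1$ norm, and $[s]=\operatorname{diag}(s)$. We set $\bar A(a)=\int_a^\infty A$, so that

$$\frac{d}{dt}(\bar A*y)=By-A*y .$$

The reproduction number $\rho(s)$ is the spectral radius of $[s]B$. It is continuous and strictly increasing in each $s_i>0$.

The initial data are $s(0)=s^0>0$ and a bounded measurable history $y=\phi\ge0$ on $(-\infty,0)$. We always assume that the history is *infective*, meaning that

$$f(t)=\int_t^\infty A(a)\phi(t-a)\,da$$

is not identically zero on $[0,\infty)$. Otherwise no further infection occurs. Picard iteration and the linear bound $0\le y\le[s^0]A*y$ give a unique global solution. It is continuous on $[0,\infty)$, and $s$ is positive and nonincreasing.

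### 2.2 The large-population limit

As in [1], we let $\varepsilon\to0$ with the regulator and all other data fixed. Setting $\varepsilon=0$ gives the *fast system*

$$
y_i=s_i\,h_i(u_i\,k_i*y_i)\,(A*y)_i,\qquad s\text{ constant}. \tag{3}
$$

An *ancient solution* is a bounded, continuous, nonnegative function that satisfies (3) on $(-\infty,0]$.

## 3. A Priori Estimates

In this section $s^0$ and $\phi$ are fixed. The letters $c,C$ denote positive constants independent of time and of $\varepsilon\in[0,1]$.

**Lemma 1.** *Solutions of (2) satisfy $|y|\le C$, $\beta_i\ge c$ and $s_i\ge c$. In particular, for $t\ge0$,*

$$c\,A*y\le y\le C\,A*y. \tag{4}$$

*Proof.* If the first bound fails, there are solutions $y^\nu$ and first times $t_\nu$ with $|y^\nu(t_\nu)|=\nu\to\infty$. Gronwall's inequality gives $t_\nu\to\infty$. The functions $x^\nu=y^\nu(t_\nu+\cdot)/\nu$ are bounded by $1$ on $(-\infty,0]$, so a subsequence converges weak-$*$ to some $x\ge0$. Their convolutions with $A$ and $k_i$ converge pointwise. For each $t\le 0$ and large $\nu$,

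$$x_i^\nu(t)\le s_i^0\,h_i\big(\nu u_i(k_i*x_i^\nu)(t)\big)\,(A*x^\nu)_i(t).$$

At $t=0$ this shows that $x\neq0$. Passing to the limit also gives $x\le CA*x$ a.e., and $x_i=0$ a.e. on $\{k_i*x_i>0\}$.

If $k_i>0$ on $(0,d)$, then $k_i*x_i>0$ at every density point of $\{x_i>0\}$, so $x_i=0$. If $k_i>0$ on $(d,\infty)$ and $x_i$ does not vanish near $-\infty$, then $k_i*x_i>0$ everywhere, which forces $x_i=0$. In all cases $x$ vanishes near $-\infty$. Gronwall's inequality then gives $x=0$, a contradiction.

The bound on $\beta_i$ follows. Finally, $\varepsilon\int_0^t|y|\le|s^0|$, so

$$\ln\big(s_i^0/s_i(t)\big)\le\varepsilon\int_0^t(A*y)_i\le C .\qquad\blacksquare$$

By (2), bounded solutions are equicontinuous on $[0,\infty)$. Hence, if $y^\nu$ are solutions with parameters $\varepsilon_\nu$ and $t_\nu\to\infty$, a subsequence of the translates $y^\nu(t_\nu+\cdot)$ converges locally uniformly, together with its convolutions. The limit satisfies (4). If $\varepsilon_\nu\to0$ and $s^\nu(t_\nu)\to s$, it is an ancient solution of (3). Translates of an ancient solution are precompact for the same reason.

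**Lemma 2.** *Given $c>0$, there are $a_0>0$ and a matrix kernel $G\ge0$ with the following properties. Every entry of $G$ has a positive lower bound on each compact subset of $[a_0,\infty)$. If $y\ge0$, and $y\ge cA*y$ on $(t_-,t]$ with $t_-\ge-\infty$, then*

$$y(t)\ge\int_{t_-}^tG(t-r)\,y(r)\,dr. \tag{5}$$

*Consequently, a bounded continuous $y\ge0$ satisfying (4) on $(-\infty,0]$ is either identically zero or positive in every component at every time.*

*Proof.* Iterating the inequality and averaging gives (5) with $G=\sum_{m\ge2}2^{-m}c^mA^{*m}$. Each convolution power in this sum is continuous, so $G$ is lower semicontinuous. The sets $O_{ij}=\{G_{ij}>0\}\subset(0,\infty)$ are open, are nonempty by irreducibility, and satisfy $O_{ij}+O_{jl}\subset O_{il}$. A nonempty open subsemigroup of $(0,\infty)$ contains a half-line. Hence so does each $O_{ii}$, and then each $O_{ij}$.

If $y_i(t)=0$ in the last statement, then (5) gives $y=0$ on $(-\infty,t-a_0]$. Gronwall's inequality gives $y\equiv0$. ∎

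The next lemma gives persistence when $\theta=0$. When $\theta>0$, it limits the rate of decay near herd immunity.

**Lemma 3.** *Let $0\le\theta<\mu$ and a vector $\sigma>0$ be such that $[\sigma]\int_0^\infty e^{\theta a}A(a)\,da$ has spectral radius greater than one. There are $C$ and $t_*$, independent of $\varepsilon\in[0,1]$, such that*

$$e^{-\theta t}+\sup_{a\ge0}e^{-\theta a}|y(t-a)|\le C\min_iy_i(t)$$

*whenever $t\ge t_*$ and $s(t)\ge\sigma$.*

*Proof.* Using a Perron vector, choose $p>0$, $L$ and $\eta>0$ with

$$(1-\eta)[\sigma]\int_0^Le^{\theta a}A(a)\,da\;p>p. \tag{6}$$

There are $\delta>0$ and $t_0\ge 1$ such that

$$t\ge t_0\ \text{ and }\ y_i(t)\le\delta\quad\Longrightarrow\quad\beta_i(t)\ge1-\eta. \tag{7}$$

Indeed, otherwise we find $t_\nu\to\infty$ with $y_i^\nu(t_\nu)\to0$ and $\beta^\nu_i(t_\nu)<1-\eta$. By Lemma 2 the translates converge to zero, which forces $\beta_i^\nu(t_\nu)\to1$.

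Let $Q(r)=\int_{r-1}^r|y|$. Since $y\ge cf$, inequality (5) allows us to enlarge $t_0$ so that $y>0$ on $[t_0-1,\infty)$ and $Q(t_0)\ge c$.

Fix $r\ge t_0$ and consider the barrier

$$g(t)=c_1Q(r)\,e^{-\theta(t-r)}p .$$

By (5) and Lemma 1, we can choose $c_1>0$, independent of $r$ and $\varepsilon$, so that $y>g$ on $[r+a_0,r+a_0+L]$ and $g_i<\delta$ on $[r,\infty)$. Suppose there is a first later time $t$ at which $y_i(t)=g_i(t)$ for some $i$, and that $s(t)\ge\sigma$. Then (6) and (7) give

$$y_i(t)\ge(1-\eta)\sigma_i\int_0^L\big(A(a)g(t-a)\big)_i\,da>g_i(t),$$

which is impossible.

Now fix $t\ge t_*:=t_0+a_0$ with $s(t)\ge\sigma$, and put $\underline y=\min_iy_i(t)$. We have shown that

$$Q(r)\le Ce^{\theta(t-r)}\,\underline y\qquad(t_0\le r\le t-a_0).$$

Taking $r=t_0$ gives $e^{-\theta t}\le C\underline y$. Since $y$ is bounded, the displayed bound then holds for both $Q(r)$ and $|y(r)|$ when $r\le t_0$.

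Summing over unit intervals gives the same bound for $U(r)=\int_0^\infty e^{-\mu a}|y(r-a)|\,da$ when $r\le t-a_0$. For $r\ge0$ we have $\dot U\le|y|\le CU$. The bound therefore extends to $U(r)$ and $|y(r)|$ for all $r\le t$. ∎

## 4. Stability Analysis of the Plateau

### 4.1 Steady states of the fast system

**Proposition 1.**

*(a) If $\rho(s)\le1$, the only ancient solution of (3) is zero. In this case set $y^*(s)=0$.*

*(b) If $\rho(s)>1$, then (3) has a unique positive steady state $y^*(s)$, called the plateau.*

*(c) The map $y^*$ is continuous and nondecreasing on $\{s>0\}$, and is $C^1$ on $\{\rho>1\}$.*

*Proof.* (a) Let $\ell>0$ be a left Perron vector of $[s]B$, and put $J=\ell^\top[s]\bar A*y$. Then

$$\dot J=\sum_i\ell_iy_i\big(\rho(s)-1/\beta_i\big)\le-\sum_i\ell_iy_i(1/\beta_i-1)\le0 .$$

Since $J$ is bounded, every limit of translates toward $-\infty$ has $y_i(1/\beta_i-1)\equiv0$. Such a limit cannot be positive, so it is zero by Lemma 2. Thus $J(-\infty)=0$, whence $J\equiv0$ and $y\equiv0$.

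(b) The function $F_i(\xi)=\xi/h_i(u_i\xi)$ is an increasing bijection of $[0,\infty)$, and $F_i(\xi)/\xi$ is strictly increasing. Steady states solve $F_i(y_i)=s_i(By)_i$. Small and large multiples of the right Perron vector are a subsolution and a supersolution, so monotone iteration gives a positive solution.

Let $y$ be a positive subsolution and $\tilde y$ a positive supersolution. If $\lambda=\max_jy_j/\tilde y_j>1$ is attained at $i$, then

$$F_i(y_i)\le s_i(By)_i\le\lambda F_i(\tilde y_i)<F_i(\lambda\tilde y_i)=F_i(y_i).$$

Hence $y\le\tilde y$. This proves uniqueness, and also monotonicity in $s$.

(c) The Jacobian $\operatorname{diag}(F_i'(y_i^*))-[s]B$ has nonpositive off-diagonal entries and maps $y^*$ to a positive vector. It is therefore a nonsingular M-matrix, and the implicit function theorem applies. Near a point with $\rho(s)=1$, the map $y^*$ is bounded by monotonicity. Its limit points are steady states at $s$, which vanish by (a). ∎

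### 4.2 Passive regulators

A kernel $k$ is *positive real* if

$$\int_0^\infty k(a)\cos(\omega a)\,da\ge0\quad\text{for all real }\omega .$$

A response $h$ is of *Monod type* if both $\ln h$ and $1/h$ are convex. Examples are the Monod response $1/(1+x)$, the exponential response $e^{-x}$, and $(1+x/p)^{-p}$ for $p\ge1$. The stability hypothesis is:

**(A4)** For each $i$, either (a) $k_i$ is positive real and $h_i$ is of Monod type, or (b) $k_i$ is positive and log-convex on $(0,\infty)$.

**Lemma 4.** *Let $k$ satisfy A1, let $\xi$ be continuous on $[0,L]$, and put $m(t)=\int_0^tk(t-r)\xi(r)\,dr$. Then $\int_0^L\xi\,\chi(m)\,dt\ge0$ in each of the following cases:*

*(a) $k$ is positive real and $\chi(m)=\kappa m$ with $\kappa\ge0$;*

*(b) $k$ is positive and log-convex, and $\chi$ is continuous and nondecreasing with $\chi(0)=0$.*

*Proof.* Part (a) is Parseval's identity, after extending $\xi$ by zero.

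For (b), fix a mesh $\Delta$. The sequence $k_l=k((l+1)\Delta)$ is positive, summable and log-convex. Kaluza's theorem [17] states that a positive log-convex sequence satisfies the power series identity

$$k_0\Big/\sum_{l\ge0}k_lz^l=1-\sum_{l\ge1}p_lz^l\qquad\text{with all }p_l\ge0 .$$

Summing the relations $k_l=\sum_{j=1}^lp_jk_{l-j}$ over $l\ge 1$ gives $\sum p_l<1$.

Put $\xi_j=\xi(j\Delta)$ and $m_j=\Delta\sum_{l=0}^jk_{j-l}\xi_l$. Then $\Delta k_0\xi_j=m_j-\sum_{l=1}^jp_lm_{j-l}$. The function $\Psi(m)=\int_0^m\chi$ is convex and nonnegative, and $\Psi(0)=0$. Hence

$$\Delta k_0\,\xi_j\,\chi(m_j)\ge\Psi(m_j)-\sum_{l=1}^jp_l\Psi(m_{j-l}).$$

The sum of the right side over $0\le j\le L/\Delta$ is nonnegative. Since $k$ is bounded and monotone, the Riemann sums converge as $\Delta\to0$. ∎

### 4.3 Global stability

**Proposition 2.** *Assume A1–A4 and $\rho(s)>1$. The only ancient solution of (3) whose components are bounded away from zero is $y^*(s)$.*

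*Proof.* **Normalization.** Put

$$x_i=\frac{y_i}{y_i^*},\qquad w_{ij}=s_ih_i(u_iy_i^*)\,A_{ij}\,\frac{y_j^*}{y_i^*},\qquad b_i(m)=\frac{h_i(u_iy_i^*(1+m))}{h_i(u_iy_i^*)} .$$

Then (3) becomes

$$x_i=b_i(m_i)\,z_i,\qquad z_i=\sum_jw_{ij}*x_j,\qquad m_i=k_i*(x_i-1). \tag{8}$$

The matrix $\int w$ is stochastic and irreducible. Let $\pi>0$ be its stationary distribution.

**Storage function.** Let $H(x)=x-1-\ln x$ and $\bar w(a)=\int_a^\infty w$. Define

$$V=\sum_{i,j}\pi_i\,\bar w_{ij}*H(x_j),\qquad D_i=\sum_jw_{ij}*H(x_j)-H(z_i).$$

Then $V$ is bounded and nonnegative, and $D_i\ge0$ by Jensen's inequality. Stationarity of $\pi$ gives

$$\dot V=\sum_i\pi_i\big(H(x_i)-H(z_i)-D_i\big).$$

By (8),

$$H(x_i)-H(z_i)=x_i\Big(1-\frac1{b_i(m_i)}\Big)-\ln b_i(m_i).$$

We claim that

$$H(x_i)-H(z_i)\le-(x_i-1)\,\chi_i(m_i) \tag{9}$$

for a Lipschitz function $\chi_i$ to which Lemma 4 applies.

In case A4(a), let $\kappa_i=-b_i'(0)$. The two convexity assumptions give $1/b_i(m)\ge1+\kappa_im$ and $\ln b_i(m)\ge-\kappa_im$. Thus (9) holds with $\chi_i(m)=\kappa_im$.

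In case A4(b), the inequality $1-1/b\le\ln b$ gives (9) with $\chi_i=-\ln b_i$. We use this formula on a compact subinterval of $(-1,\infty)$ containing $0$ and the range of $x_i-1$, and extend it by constants.

**Dissipation.** Fix $t_1<0$ and let $e(t_1)=\max_i\sup_{r\le t_1}|x_i(r)-1|$. For $t\ge t_1$, the contribution to $m_i(t)$ from times before $t_1$ is at most $Ce(t_1)e^{-\mu(t-t_1)}$ in absolute value. Applying Lemma 4 to the remaining part of $m_i$ yields

$$V(t)+\int_{t_1}^t\sum_i\pi_iD_i\le V(t_1)+Ce(t_1),\qquad t_1\le t\le0. \tag{10}$$

**Conclusion.** By (10), each $D_i$ is integrable on $(-\infty,0]$. Any limit $\tilde x$ of translates toward $-\infty$ therefore solves (8) on $\mathbb R$ with all $D_i\equiv0$. Since $H$ is strictly convex, $\tilde x_j(t-a)=\tilde z_i(t)$ for every $t$ and every $a$ in the support of $w_{ij}(a)\,da$.

For each $j$, one of these supports has positive measure. Differences of its points are periods of $\tilde x_j$, and they can be arbitrarily small, so $\tilde x_j$ is constant. By Proposition 1(b), $\tilde x\equiv\mathbf 1$.

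It follows that $x(t)\to\mathbf 1$ as $t\to-\infty$. Letting $t_1\to-\infty$ in (10) gives $V\equiv0$, and hence $x\equiv\mathbf 1$. ∎

**Theorem 1.** *Assume A1–A4 and $\rho(s)>1$. The plateau of (3) is globally asymptotically stable. That is, it is Lyapunov stable in the supremum norm of the history, and $y(t)\to y^*(s)$ for every infective history.*

*Proof.* By Lemma 1, and Lemma 3 with $\theta=0$ and $\sigma=s$, a solution is eventually bounded above and away from zero. Every limit of its translates equals $y^*$ by Proposition 2. This proves convergence.

If stability failed, there would be $0<\delta<\min_iy_i^*$, histories converging uniformly to $y^*$, and first times $t_\nu$ with $|y^\nu(t_\nu)-y^*|=\delta$. Gronwall's inequality gives $t_\nu\to\infty$. A limit of the translates would be an ancient solution that stays within $\delta$ of $y^*$ and is at distance $\delta$ at time zero. This contradicts Proposition 2. ∎

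## 5. Sharpness of the Stability Conditions

### 5.1 The positive-real criterion

For one group, linearizing (8) gives the characteristic equation

$$1+\kappa\hat k(\lambda)=\hat w(\lambda),\qquad\kappa=-\frac{uy^*h'(uy^*)}{h(uy^*)}>0, \tag{11}$$

where hats denote Laplace transforms.

**Theorem 2.** *Fix a memory kernel $k$ and a Monod-type response $h$ satisfying A1–A3. Consider all fast systems (3) satisfying A1 with $k_i=k$, $h_i=h$ and $\rho(s)>1$. The following are equivalent:*

1. *$k$ is positive real.*
2. *The plateau is globally asymptotically stable in all of these systems.*
3. *None of these systems with $n=1$ has a nonconstant positive periodic solution.*
4. *None of these systems with $n=1$ has a root of (11) with $\operatorname{Re}\lambda>0$.*

*If $k$ is not positive real, statements 2–4 fail for every response satisfying A3.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. If $k$ is positive real, the maximum principle gives $\operatorname{Re}\hat k\ge0$ on the open right half-plane, where $|\hat w|<1$. Hence $1\Rightarrow4$.

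Suppose now that $\operatorname{Re}\hat k(\mathrm i\omega)<0$ for some $\omega>0$. We construct counterexamples to 3 and 4 using only A3.

**A family of diseases.** Fix $u$ and $s$. Choose $y^*>0$ so small that $z=1+\kappa\hat k(\mathrm i\omega)$ satisfies $|z|<1$. Let $L=2\pi/\omega$, and let $w_0$ be the probability density

$$w_0(a)=\frac1L\,\frac{1-|z|^2}{|1-ze^{\mathrm i\omega a}|^2}\,\mathbf 1_{[0,L]}(a).$$

It satisfies $\hat w_0(\mathrm i\omega)=z$. The numbers

$$\Delta_j=1+\kappa\hat k(\mathrm ij\omega)-\hat w_0(\mathrm ij\omega),\qquad j\in\mathbb Z,$$

satisfy $\Delta_0=\kappa$ and $\Delta_{\pm1}=0$, and $\Delta_j\to1$ as $|j|\to\infty$. After adding to $w_0$ on $[0,L]$ a small real trigonometric polynomial with modes $|j|\ge2$, we may assume that $\Delta_j\neq0$ for $j\ne\pm1$.

For small $\zeta\in\mathbb C$, the function

$$w_\zeta(a)=w_0(a)+\frac2L\operatorname{Re}(\zeta e^{\mathrm i\omega a})\,\mathbf 1_{[0,L]}(a)$$

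is again a probability density. The disease $A=w_\zeta/(s\,h(uy^*))$ has $\rho(s)>1$, plateau $y^*$ and normalized kernel $w_\zeta$.

**An unstable root.** The map $\zeta\mapsto\hat w_\zeta(\lambda)$ is real-affine, and it equals $z+\zeta$ at $\lambda=\mathrm i\omega$. So for every $\lambda$ near $\mathrm i\omega$, equation (11) holds for some small $\zeta$. Taking $\operatorname{Re}\lambda>0$ disproves 4.

**A periodic solution.** On continuous $L$-periodic functions near $1$, consider the $C^1$ map

$$\mathcal F(x)=\frac{x}{b(k*(x-1))}-w_0*x .$$

Its derivative at $1$ is the identity plus a compact operator, with Fourier multipliers $\Delta_j$. Let $\Pi$ be the projection onto the modes $\pm1$. By the Fredholm alternative, $\mathcal F'(1)$ is invertible on $\ker\Pi$. The implicit function theorem gives, for small $\delta>0$,

$$x_\delta=1+\delta\cos\omega t+g_\delta,\qquad g_\delta\in\ker\Pi,\qquad g_\delta=o(\delta),$$

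with $(\mathrm{Id}-\Pi)\mathcal F(x_\delta)=0$. Since $\Delta_{\pm1}=0$, we have $\mathcal F(x_\delta)=\delta\operatorname{Re}(\zeta_\delta e^{\mathrm i\omega t})$ with $\zeta_\delta\to0$. On the other hand,

$$(w_\zeta-w_0)*x_\delta=\delta\operatorname{Re}(\zeta e^{\mathrm i\omega t}).$$

Thus $x_\delta$ solves (8) with kernel $w_{\zeta_\delta}$. This disproves 3, and hence 2. ∎

### 5.2 Threshold-like responses

For a positive-real kernel, (11) has no root in the closed right half-plane, whatever the response. Indeed, $|\hat w(\lambda)|<1$ there when $\lambda\neq0$, and $\lambda=0$ is not a root. Nevertheless, global stability needs a restriction on the response.

**Proposition 3.** *There are a positive-real kernel and a response satisfying A1–A3 for which the one-group fast SIR system has a solution with infinitely many undamped waves.*

*Proof.* Take $sA(a)=1.1\,e^{-a}$, and any response satisfying A3 with $1.1\,h(1)=1$ and $1.1\,h(1.2)\le\frac12$. For large $d$, let $u=3$ and

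$$uk(a)=\sum_{j=-2}^2\Big(1-\frac{|j|}3\Big)e^{-|a-jd|},\qquad a\ge0 .$$

The cosine transform of $k$ is $(1+2\cos\omega d)^2/\big(9(1+\omega^2)\big)$, so $k$ has mass one and is positive real.

Put $I(t)=\int_0^\infty e^{-a}y(t-a)\,da$ and $M=uk*y$. Then $\dot I=(1.1\,h(M)-1)I$, and direct integration gives

$$
M(t)=\Big(1+\tfrac43e^{-d}+\tfrac23e^{-2d}\Big)I(t)+\tfrac43\int_0^de^{-a}I(t-d+a)\,da+\tfrac23\int_0^{2d}e^{-a}I(t-2d+a)\,da .
$$

Start from the history $y\equiv0.01$. Since $M\ge I$, we always have $I\le1$. Call a time $t_0\ge0$ *quiet* if $I(t_0)=0.01$ and $I\le0.01$ on $[t_0-2d,t_0]$. Time zero is quiet.

Let $t_0$ be quiet. On $[t_0,t_0+d-5]$, each integral above is at most $0.01+e^{-5}$, so $M\le I+0.05$. On this interval $\dot I/I\ge1.1\,h(0.99)-1>0$ whenever $I\le0.94$. Hence there is $L$, independent of $d$, such that

$$I\ge0.94\quad\text{on }[t_0+L,\;t_0+d-5].$$

Put $t_1=t_0+2d-10$. On $[t_0+d+L,t_1]$ we then have $M\ge\frac43(0.94)(1-e^{-5})>1.2$, and therefore $\dot I\le-I/2$. Since $\dot I\le I/10$ at all times, for large $d$

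$$I\le e^{-(d-L-10)/2+d/5}<0.01\quad\text{on }[t_1,t_1+2d].$$

After this interval, $M\le0.04$ as long as $I\le0.01$. So $I$ grows until it reaches $0.01$, and that time is quiet. The cycle repeats forever. ∎

## 6. Singular Perturbation Analysis of the Whole Epidemic

We return to (2), with $\rho(s^0)>1$ and a fixed infective history. The plateau merges with the disease-free state at $\rho(s)=1$, so the standard Tikhonov theorem does not describe the end of the epidemic.

### 6.1 The final-size law

For $s>0$ with $\rho(s)=1$, let $\ell$ and $v$ be the left and right Perron vectors of $[s]B$, with $|\ell|=|v|=1$. Define

$$\Omega(s)=\frac{\ell^\top[s]\big(\int_0^\infty aA(a)\,da\big)v}{\sum_iu_i\,\ell_i\,v_i^2}.$$

Let $t^\dagger=\inf\{t:\rho(s(t))\le1\}$ be the time at which herd immunity is reached.

**Theorem 3.** *Assume A1–A3 and $\rho(s^0)>1$. For small $\varepsilon>0$ the time $t^\dagger$ is finite, and the number of later infections satisfies*

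$$\int_{t^\dagger}^\infty|y(t)|\,dt=\Omega\big(s(t^\dagger)\big)+o(1)\qquad(\varepsilon\to0).$$

*In particular it stays bounded as $N\to\infty$. For one group, with $S=Ns$, $R_0=\rho(s^0)$ and mean generation interval $T=\int aA/\int A$,*

$$S(0)-S(\infty)=S(0)\Big(1-\frac1{R_0}\Big)+\frac Tu+o(1).$$

The theorem does not assume A4, so it also covers unstable plateaus.

*Proof.* **Step 1: cumulative incidence as a clock.** For $\varepsilon>0$, $y$ is integrable on $[0,\infty)$. Lemma 3 with $\theta=0$ therefore excludes $\rho(s(\infty))>1$. So $s^\dagger:=s(t^\dagger)$ satisfies $\rho(s^\dagger)=1$, where for now $t^\dagger=\infty$ is allowed.

By Lemma 1, it suffices to consider a sequence $\varepsilon\to0$ along which $s^\dagger\to s^*>0$. Let $\ell,v,\Omega$ correspond to $s^*$, and let $T_*$ be the numerator of $\Omega$. Define

$$X(t)=\int_{t^\dagger}^t|y|,\qquad X_\infty=X(\infty)\ge0,\qquad\mathcal W=\{t\ge0:|X(t)|\le\varepsilon^{-1/2}\}.$$

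We have $|s(t)-s^\dagger|=\varepsilon|X(t)|$ and $X(0)\le-c/\varepsilon$. Hence $\inf\mathcal W\to\infty$, and $s\to s^*$ uniformly on $\mathcal W$. For small $\varepsilon$, $y>0$ on $\mathcal W$, so $X$ can serve as the independent variable there.

**Step 2: the profile near herd immunity.** We claim that, uniformly on $\mathcal W$,

$$|y|\to0,\qquad\frac y{|y|}\to v,\qquad\frac{k_i*y_i}{|y|}\to v_i,\qquad\frac{\bar A*y}{|y|}\to\int_0^\infty aA(a)\,da\;v. \tag{12}$$

Take any $t_\varepsilon\in\mathcal W$. By Proposition 1(a), $y(t_\varepsilon+\cdot)\to0$ locally uniformly on $(-\infty,0]$, and hence $\beta_i(t_\varepsilon+\cdot)\to1$.

Apply Lemma 3 with $\theta=\mu/2$ and $\sigma=(1-\eta)s^*$ for a small $\eta>0$. The functions

$$x^\varepsilon(r)=y(t_\varepsilon+r)/|y(t_\varepsilon)|,\qquad r\le0,$$

are then bounded by $Ce^{-\theta r}$, and $A*x^\varepsilon$ is locally equicontinuous. A subsequence of $x^\varepsilon$ therefore converges locally uniformly to a solution $x\ge0$ of

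$$x=[s^*]A*x,\qquad|x(0)|=1 .$$

The quantity $J_0=\ell^\top[s^*]\bar A*x$ has derivative zero. Every column of $\bar A$ has an entry bounded below near $a=0$, so the integrals of $|x|$ over unit intervals are uniformly bounded. The equation then shows that $x$ is bounded and uniformly continuous.

Let $\lambda_+$ and $\lambda_-$ be the supremum and infimum of $x_i(r)/v_i$ over $i$ and $r\le0$. Some limit $\tilde x$ of translates of $x$ attains $\lambda_+$ at time zero. Lemma 2, applied to $\lambda_+v-\tilde x$, gives $\tilde x\equiv\lambda_+v$. Hence $J_0=\lambda_+T_*$. In the same way $J_0=\lambda_-T_*$. Thus $x\equiv v$, and dominated convergence gives (12).

**Step 3: a scalar equation.** Let $\ell^\dagger\to\ell$ be the left Perron vector at $s^\dagger$, and put $J=(\ell^\dagger)^\top[s^\dagger]\bar A*y$. Then $J$ is nonnegative and uniformly bounded, and $J(t)\to0$ as $t\to\infty$. From (2) we obtain the exact identity

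$$\dot J=\sum_i\ell^\dagger_i\,y_i\left[\frac{s_i-s_i^\dagger}{s_i}-\frac{s_i^\dagger}{s_i}\Big(\frac1{\beta_i}-1\Big)\right].$$

By (12) and $h_i'(0)=-1$, uniformly on $\mathcal W$,

$$s_i-s_i^\dagger=-\varepsilon X\,\big(v_i+o(1)\big),\qquad\frac1{\beta_i}-1=\Big(\frac{u_iv_i}{T_*}+o(1)\Big)J .$$

Consequently

$$\frac{dJ}{dX}=-\varepsilon\,p_\varepsilon(X)\,X-q_\varepsilon(X)\,J, \tag{13}$$

where $p_\varepsilon\to p:=\sum_i\ell_iv_i^2/s_i^*>0$ and $q_\varepsilon\to1/\Omega$ uniformly.

**Step 4: integration.** Put $E(X)=\exp\int_0^Xq_\varepsilon$, $X_1=-\varepsilon^{-1/2}$ and $X_2=\min(X_\infty,2\Omega)$. Pass to a subsequence along which $X_2\to\xi$. By (13),

$$\frac{J(X_2)E(X_2)}\varepsilon=\frac{J(X_1)E(X_1)}\varepsilon-\int_{X_1}^{X_2}p_\varepsilon(X)\,X\,E(X)\,dX .$$

For small $\varepsilon$ we have $E(X)\le e^{X/(2\Omega)}$ when $X\le0$. So the first term on the right tends to zero, and dominated convergence gives

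$$\frac{J(X_2)E(X_2)}\varepsilon\longrightarrow-p\int_{-\infty}^\xi Xe^{X/\Omega}\,dX=p\,\Omega\,e^{\xi/\Omega}(\Omega-\xi).$$

Since $J\ge0$, we get $\xi\le\Omega$. Therefore $X_2=X_\infty$ for small $\varepsilon$. But then $J(X_2)=0$, so $\xi=\Omega$.

Thus $X_\infty\to\Omega>0$, which also shows that $t^\dagger<\infty$. For one group, $s^\dagger=s^0/R_0$ and $\Omega=T/u$. ∎

The argument also applies to the model of [1].

**Corollary 1.** *In (1), fix $\gamma,\alpha,K,u>0$, $I(0)>0$, $\beta(0)\in(0,K]$ and the product $cS(0)>\gamma/K$. As $S(0)\to\infty$,*

$$S(\infty)=\frac{\gamma}{cK}-\frac1u+o(1).$$

*Proof.* Rescale $\beta$ and $c$ so that $K=1$, and let $N=S(0)$. Take $A(a)=cNe^{-\gamma a}$, $k(a)=\gamma e^{-\gamma a}$, gain $u/\gamma$, the Monod response, and history $\phi\equiv\gamma I(0)$. Then (1) is (2), except that $\beta=h(uI)$ is replaced by

$$\beta(t)=e^{-\alpha t}\beta(0)+\int_0^t\alpha e^{-\alpha a}\,h\big(uI(t-a)\big)\,da .$$

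Take $\mu=\min(\alpha,\gamma)$. The regulator enters the proof of Theorem 3 in three places.

First, in Lemma 1, if $x$ does not vanish near $-\infty$, then $k*x>0$ everywhere. The translated contact rates again tend to zero, which forces $x=0$.

Second, Lemma 3 and Proposition 1(a) use that $\beta\le1$ is bounded below and passes to limits of translates. In those limits $\beta$ must equal $1$ on the zero solution and be less than $1$ on positive solutions. All of this remains true.

Third, Step 3 needs $1-\beta=(u/\gamma+o(1))y$ on $\mathcal W$. This follows from Step 2 by dominated convergence, because $\theta<\alpha$ and Lemma 3 gives $e^{-\alpha t}=o(y(t))$.

The overshoot therefore tends to $(1/\gamma)/(u/\gamma)=1/u$. ∎

### 6.2 The slow–fast decomposition for all time

**Theorem 4.** *Assume A1–A4 and $\rho(s^0)>1$. The slow system*

$$d\bar s/d\tau=-y^*(\bar s),\qquad\bar s(0)=s^0, \tag{14}$$

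*has a unique positive solution on $[0,\infty)$. Every component of $y^*(\bar s(\tau))$ is nonincreasing, and $\rho(\bar s(\infty))=1$. For any times $t_\varepsilon\to\infty$, as $\varepsilon\to0$,*

$$\sup_{t\ge0}|s(t)-\bar s(\varepsilon t)|\to0,\qquad\sup_{t\ge t_\varepsilon}\big|y(t)-y^*(\bar s(\varepsilon t))\big|\to0 .$$

*In particular, any rebound of incidence in any group after time $t_\varepsilon$ has amplitude $o(1)$.*

*Proof.* We first show that

$$\sup_{t\ge t_\varepsilon}|y(t)-y^*(s(t))|\to0. \tag{15}$$

Take $t'_\varepsilon\ge t_\varepsilon$. Along a subsequence, $s(t'_\varepsilon)\to s'$ and the translates of $y$ converge to an ancient solution at $s'$. If $\rho(s')\le1$, this solution is zero by Proposition 1(a). If $\rho(s')>1$, Lemma 3 with $\theta=0$ and $\sigma=(1-\eta)s'$ bounds it away from zero, so it equals $y^*(s')$ by Proposition 2. Continuity of $y^*$ gives (15).

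The functions $\tau\mapsto s(\tau/\varepsilon)$ are uniformly Lipschitz and bounded away from zero. By (15), each of their locally uniform limits solves (14). The solution is unique, because $y^*$ is $C^1$ where $\rho>1$ and a solution is constant once $\rho=1$. This gives convergence on compact intervals of slow time. Monotonicity of $y^*(\bar s(\tau))$ follows from Proposition 1(c).

Since $\bar s$ converges, $y^*(\bar s(\infty))=0$, and so $\rho(\bar s(\infty))\le1$. Any limit point $s''$ of $s(\infty)$ satisfies $s''\le\bar s(\infty)$, and $\rho(s'')=1$ by Theorem 3. Strict monotonicity of $\rho$ forces $s''=\bar s(\infty)$.

Monotone functions that converge on compact intervals and at infinity converge uniformly. Together with (15), this proves both limits. ∎

## 7. Examples and Discussion

### 7.1 Averaging the case counts

The seven-day moving average has cosine transform $\sin(7\omega)/(7\omega)$, which changes sign. By Theorem 2, some disease oscillates forever under it in the fast system. The linearly weighted average $k(a)=\frac27(1-a/7)_+$ has cosine transform $2(1-\cos7\omega)/(7\omega)^2\ge0$. With a Monod-type response, it stabilizes the plateau for every disease and network satisfying A1, at every gain. Exponential kernels and their finite mixtures are log-convex, so they do the same for every response satisfying A3.

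A bounded positive-real kernel agrees a.e. with a continuous positive-definite function, so it is largest at lag zero. Therefore no signal with a fixed reporting delay gives a guarantee that is independent of the disease.

The linearized regulator in (1) corresponds to $\hat k(\lambda)=\alpha\gamma/\big((\lambda+\alpha)(\lambda+\gamma)\big)$, which is not positive real. The stability found in [1] thus depends on the SIR infectivity profile. With a suitable age-dependent infectiousness, the same regulator has a linearly unstable plateau.

### 7.2 The role of population size

Without feedback the overshoot is proportional to $N$. Under (2) it is bounded, and for one group its limit depends on neither $R_0$ nor the memory kernel. For the New York fit in [1], where $u=0.8\times10^{-4}$, the limit in Corollary 1 is 12,500 infections.

### 7.3 Scope and open questions

The model is deterministic, immunity is permanent, and each group's distancing reduces its own exposure. The regulator in (2) averages incidence and then reacts, whereas the regulator in [1] reacts to prevalence and then averages. Theorem 1 therefore does not contain the planar theorem of [1].

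The necessity part of Theorem 2 is a worst-case statement. A kernel that is not positive real may still stabilize a particular disease.

Finally, the kernels that work for all responses as well as all diseases include the log-convex ones. By Theorem 2 and Proposition 3, they form a proper subset of the positive-real ones. Their exact description remains open.
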